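\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{blemma}{Lemma}
\renewcommand{\theblemma}{B.\arabic{blemma}}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\title{When Competition Washes Prejudice\\ Out of Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm trains a hiring algorithm on the records of Bayesian decision-makers of unknown prejudice. Qualification is recorded only for those who were hired. We let the decision-makers compete: an applicant may try up to $n$ of them, her interviews are i.i.d.\ given her hidden type, and no interviewer sees her earlier rejections. We give an explicit algorithm that weights each hire according to the number of rejections that preceded it. Computed from the population of records, it approaches the profit attainable with fully labeled data as $n\to\infty$, in every symmetric equilibrium, under two conditions. Interview likelihood ratios must have finite variance, and at each r\'esum\'e a lone decision-maker must sometimes strictly prefer to hire. The second moment is sharp: with all lower moments finite, every algorithm can fail. Every algorithm can also fail if rejections are not counted, or if interviewers see them. For finitely many records at one r\'esum\'e, under uniform versions of the two conditions, we determine the minimax loss of profit up to constants in the exponent.

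\medskip\noindent\textit{Keywords: algorithmic fairness, discrimination, selective labels, competition, profit}
\end{abstract}

\section{Introduction}

A hiring algorithm learns from past decisions, and past decisions may have been prejudiced. \citet{jin} asks which algorithm a firm should then use. He compares two that were studied by \citet{rr}. The first, $s_1$, predicts qualification among past hires and overcorrects for prejudice. The second, $s_2$, predicts past acceptance and inherits prejudice. Jin finds that the more profitable one depends on how prejudiced the decision-maker was, which a firm can rarely know. Among the extensions he suggests are competing employers, outcomes of rejected applicants observed at other employers, and a large space of algorithms.

Together these suggestions raise a version of the question of \citet{becker}: does competition remove prejudice from the \emph{data}? The obvious argument says yes. If applicants can try many employers, everyone is eventually hired, and no label is missing. This argument fails in equilibrium. An employer with many rivals knows that his applicants were probably turned down elsewhere, and he raises his standard. A fixed share of qualified applicants can then go unhired however many employers there are.

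We show that the answer is nevertheless yes under a condition on the interviews, and that the order of this condition is sharp. We introduce a third algorithm, $s_3$, which is a regression with a new label. The label is zero unless the applicant was hired and proved qualified. In that case it is a number that depends only on how many tries she needed and how many she was allowed. When three tries are allowed, it is $1$, $0$ or $4$ for a hire on the first, second or third try. We call the profit attainable with fully labeled r\'esum\'es the \emph{first best}. Informally, our main result is the following.

\begin{theorem}[Theorems \ref{main} and \ref{sharp}]
Suppose that an applicant may try $n$ decision-makers, that her interviews are i.i.d.\ given her hidden type, and that her earlier rejections are hidden from them. Suppose also that at each r\'esum\'e a lone decision-maker would sometimes strictly prefer to hire. If interview likelihood ratios have finite variance, then the profit of $s_3$, computed from the population of records, converges to the first best as $n\to\infty$, along every sequence of symmetric equilibria. If only the moments of order below two are finite, no algorithm has this guarantee.
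\end{theorem}

Under these conditions, one algorithm is asymptotically best at every level of prejudice. Prejudice may vary across decision-makers and may depend on anything they observe. Hidden types are arbitrary, applicants need not be randomly assigned to employers, and no monotone likelihood ratio is assumed.

The number two arises as follows. Employers are cautious only because their rivals hire, so the average application must succeed with probability at least of order $1/n$. By the Cauchy--Schwarz inequality, finite variance then gives a qualified applicant a chance much larger than $1/n^2$. She may still have almost no chance of being hired. But the records determine averages of polynomials of degree $n$ in this chance, and such a polynomial can separate zero from everything much larger than $1/n^2$. The records therefore measure a part of the population that the market almost never hires.

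Theorem \ref{sharp} also shows that the guarantee is lost if rejections are not counted, which rules out every combination of $s_1$ and $s_2$. It is lost as well if decision-makers can see earlier rejections. Theorem \ref{rate} treats $N$ records at one r\'esum\'e. Under a uniform bound on moments of order $\alpha$ and a uniform floor on the lone decision-maker's surplus, neither too tight, the minimax loss of profit for large $n$ is exponentially small in
\[
\sqrt{\min\{n,\log N\}\,/\,n^{1/(\alpha-1)}},
\]
and no smaller.

Our work belongs to the literature on selective labels, which begins with \citet{slp}. Without further structure the qualification rate is only bounded \citep{manski}. Sharper conclusions have relied on labels that are missing at random (see \citealp{lmv}, who also treat the unrestricted case) or on the quasi-random assignment of decision-makers of varying leniency \citep{slp,adh,clm}. We use repeated applications and the incentives of employers. Our first stage is the search market with adverse selection of \citet{zhu}, \citet{lw} and \citet{akkar}, with prejudice and general hidden types added; see also \citet{broecker}. Akkar's model is the closest. With two types, he shows that a large market's allocation reaches the full-information benchmark exactly when likelihood ratios are unbounded above. We ask what an outsider can learn from the market's records, and find a condition that limits the tails of likelihood ratios. \citet{gst} study a different question, the fairness of competing classifiers.

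Our statistical tools also have precedents. \citet{gi} and \citet{greenshtein} treat survey nonresponse with mixture models of latent response probabilities. \citet{leew} tighten Manski's bounds with polynomials in an unknown propensity score, and Proposition \ref{bounds} is a bound of their kind. Signed weights for counting the unseen go back to \citet{gt}, and the logarithmic limit on extrapolation from a sample appears in \citet{osw}. We take the pairing of Chebyshev estimators with moment-matching lower bounds from \citet{wy}; see also \citet{pw}. In those works the chance of being observed is exogenous. Here it is set in equilibrium and can vanish as the market grows. To our knowledge, the resulting second-moment threshold, the equilibrium impossibility results and the minimax rate are new.

Section \ref{sec:model} sets out the model and defines $s_3$. Section \ref{sec:profits} contains the results on profits. Section \ref{sec:example} works through an example, and Section \ref{sec:close} concludes.

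\section{A Two-Stage Model with Competition}\label{sec:model}

In the first stage, competing human decision-makers screen applicants from a disadvantaged group. In the second, a firm obtains their records and scores new applicants from the same population.

\subsection{Environment and Information Structure}

An applicant has a recorded r\'esum\'e $\Theta$ and a hidden type $Z$. The type includes her qualification $Q\in\{0,1\}$ and any other lasting traits. Let
\[
\phi(\theta):=\P(Q=1\mid\Theta=\theta).
\]
Her $j$th application produces an \emph{interview} $\Gamma_j$. This consists of everything that the $j$th decision-maker knows beyond the r\'esum\'e, including his own identity and tastes. Given $(\Theta,Z)=(\theta,z)$, the interviews are i.i.d.\ with density $g_z$ with respect to a $\sigma$-finite measure. One may think of employers as drawn independently from a large pool, with probabilities that depend on the applicant. All spaces are standard Borel.

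Except when we average profits, we fix $\theta$, condition on it, and drop it from the notation. The population density of an interview is $\bar g:=\E[g_Z]$.

Payoffs follow \citet{jin}, who builds on \citet{cl}. A decision-maker gains $x_q>0$ from a qualified hire and loses $x_u>0$ on an unqualified one. He also bears a taste cost $\tau\in(-x_u,x_q)$, which may be any measurable function of $(\theta,\gamma)$. After division by $x_q+x_u$, a hire pays him $Q-t$, where
\[
t:=\frac{x_u+\tau}{x_q+x_u}\in(0,1).
\]
The firm gains $v_q>0$ or loses $v_u>0$. We normalize $v_q+v_u=1$, so that a hire pays it $Q-\beta$ with $\beta:=v_u$. An \emph{economy} consists of the law of $(\Theta,Z,\Gamma_1)$ and the function $t$. It does not depend on $n$.

For densities $f,g$ and $\alpha\in(1,\infty]$, let $M_\alpha(f\mid g):=\|f/g\|_{L^\alpha(g)}$. We set this to $\infty$ if $f$ puts mass on $\{g=0\}$. Let $Z'$ be an independent copy of $Z$, and consider two moment conditions:
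\begin{align}
M_\alpha(g_{Z'}\mid g_Z)<\infty&\quad\text{almost surely on }\{Q=1\},\label{pair}\\
M_\alpha(\bar g\mid g_Z)<\infty&\quad\text{almost surely on }\{Q=1\}.\label{pop}
\end{align}

\begin{assumption}[Finite Variance]\label{fv}
At each r\'esum\'e, at least one of \eqref{pair} and \eqref{pop} holds with $\alpha=2$.
\end{assumption}

No uniformity across types is required. For example, \eqref{pair} holds if the interview is any real function of the type plus independent Gaussian noise. It also holds if the interview has finitely many outcomes and every type can produce each of them.

\subsection{First Stage: Human Prediction}

The applicant visits up to $n$ decision-makers in turn and takes the first offer. A decision-maker does not know his position in the sequence. A \emph{strategy} is a probability $a(\gamma)$ of accepting after interview $\gamma$, jointly measurable in $(\theta,\gamma)$. If all use $a$, an application of type $z$ succeeds with probability $p(z):=\int a g_z$. Her expected number of visits is $w_n(p(z))$, where
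\[
w_n(p):=\sum_{j=0}^{n-1}(1-p)^j .
\]
Types that are often rejected are thus overrepresented among visitors. The expected payoff from accepting after $\gamma$ has the sign of
\begin{equation}\label{psi}
\Psi_a(\gamma):=\E\big[(Q-t(\gamma))\,g_Z(\gamma)\,w_n(p(Z))\big].
\end{equation}

\begin{defn}[Equilibrium]
A strategy $a$ is a symmetric equilibrium, or simply an \emph{equilibrium}, if $a=1$ almost everywhere on $\{\Psi_a>0\}$ and $a=0$ almost everywhere on $\{\Psi_a<0\}$.
\end{defn}

\begin{lemma}\label{exist}
For every $n$, an equilibrium exists at each r\'esum\'e.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

When $n=1$ we recover Jin's decision-maker, who accepts when the posterior $\kappa(\gamma):=\P(Q=1\mid\Gamma_1=\gamma)$ exceeds $t$. His surplus, net of the taste cost, is
\[
V:=\E\big[(\kappa(\Gamma_1)-t(\Gamma_1))^+\big].
\]
Thus $V>0$ means that a lone decision-maker sometimes strictly prefers to hire. If posteriors come arbitrarily close to one with positive probability, this holds for every constant $\tau<x_q$. If $V=0$, rejecting everyone is an equilibrium for every $n$, and then nothing can be learned.

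Let $T\in\{1,\dots,n,\infty\}$ be the try on which the applicant is hired, and let $A:=\1\{T\le n\}$. The next lemma limits how far adverse selection can depress hiring.

\begin{lemma}\label{floor}
In every equilibrium, $\P(A=1)\ge V$. If $t$ is constant, then also $\E[(Q-t)A]\ge0$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{remark}
Our positive results use equilibrium only through $\P(A=1)\ge V$. This also holds if decision-makers ignore adverse selection and act as if alone. It holds, too, in symmetric equilibria of simultaneous bidding above a base wage, provided that an applicant with an offer always takes one. There $T$ is the index of the first decision-maker who makes an offer. Both cases are checked after the proof of the lemma.
\end{remark}

\subsection{Second Stage: Algorithmic Prediction}

The firm observes records $(\Theta,T,AQ)$. Compared with the usual data set $(\Theta,A,AQ)$, they add only the number of tries. An intermediary that serves many employers, such as the hiring vendor studied by \citet{bommasani}, is a natural holder of such records. Like Jin, we first suppose that the firm knows the distribution of the records. His two algorithms become
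\[
s_1(\theta):=\E[Q\mid\Theta=\theta,A=1],\qquad s_2(\theta):=\E[A\mid\Theta=\theta].
\]

\begin{corollary}\label{old}
If $t$ is constant and $V>0$, then $s_1\ge t$ and $s_2\le\phi/t$, for every $n$ and every equilibrium.
\end{corollary}
\begin{proof}
Lemma \ref{floor} gives $s_2>0$ and $ts_2\le s_1s_2=\E[QA]\le\phi$.
\end{proof}

So competition does not repair these scores. For instance, if $t>\beta$, then $s_1$ recommends hiring at every r\'esum\'e with $V>0$, however poor it is.

To define $s_3$, write the normalized Fej\'er kernel as a function of $p=\sin^2\psi$:
\[
F_n(p):=\left(\frac{\sin((n+1)\psi)}{(n+1)\sin\psi}\right)^2=\frac{1-C_{n+1}(1-2p)}{2(n+1)^2p}.
\]
Here $C_d$ is the Chebyshev polynomial, $C_d(\cos\psi)=\cos d\psi$. Thus $F_n$ is a polynomial of degree $n$, and
\begin{equation}\label{fejer}
F_n(0)=1,\qquad 0\le F_n(p)\le\min\left\{1,\frac1{(n+1)^2p}\right\}\quad\text{for }p\in(0,1].
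\end{equation}

\begin{defn}[Reweighted Score]
Expand $F_n(p)=\sum_{i=0}^nc_i(1-p)^i$. Let $\omega_j:=\sum_{i=j}^nc_i$ for $1\le j\le n$, and let $\omega_\infty:=0$. Define
\[
s_3(\theta):=\E[\omega_TQ\mid\Theta=\theta].
\]
\end{defn}

The label $\omega_TQ$ is observed for every applicant, and the weights depend only on $n$. They are $(1)$ for $n=1$, $(8/9,16/9)$ for $n=2$, and $(1,0,4)$ for $n=3$.

\begin{proposition}\label{bounds}
For every common strategy, whether or not it is an equilibrium,
\[
\phi-s_3=\E[QF_n(p(Z))]\qquad\text{and}\qquad s_3\le\phi\le s_3+1-\E[\omega_T].
\]
\end{proposition}
\begin{proof}
We have $\omega_T=\sum_ic_i\1\{T\le i\}$ and $\sum_ic_i=1$. Since $\P(T\le i\mid Z)=1-(1-p(Z))^i$, it follows that $\E[\omega_T\mid Z]=1-F_n(p(Z))$. Multiplying by $Q$ and averaging gives the identity. The bounds follow from $0\le QF_n\le F_n$.
\end{proof}

Both bounds are observable, so the firm can bound its own error without Assumption \ref{fv}. For $n=1$ they are the bounds of \citet{manski}, and $s_3=s_1s_2$ is the score that counts every rejected applicant as unqualified, which \citet{rr} also consider.

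\section{Profits}\label{sec:profits}

A firm that uses the score $s$ hires when $s(\Theta)>\beta$.

\begin{defn}[Profit and Regret]
The \emph{average profit} of $s$ and the \emph{first best} are
\[
u(s):=\E\big[(\phi(\Theta)-\beta)\1\{s(\Theta)>\beta\}\big],\qquad u^\star:=\E\big[(\phi(\Theta)-\beta)^+\big].
\]
The \emph{regret} of $s$ is $u^\star-u(s)$.
\end{defn}

No rule based on r\'esum\'es earns more than $u^\star$. Since $s_3\le\phi$, the score $s_3$ never hires at a r\'esum\'e that loses money. Our main theorem says that in the limit it also finds the profitable ones.

\begin{theorem}\label{main}
Suppose that Assumption \ref{fv} holds. Take any sequence of equilibria, one for each $n$. Then $s_3(\theta)\to\phi(\theta)$ as $n\to\infty$ at every r\'esum\'e with $V(\theta)>0$. If $V(\theta)>0$ whenever $\phi(\theta)>\beta$, then $u(s_3)\to u^\star$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

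The theorem is also useful to an auditor. The share of qualified applicants whom the market never hired is $1-s_1s_2/\phi$. Wherever $V>0$, it is recovered in the limit by $1-s_1s_2/s_3$.

We next show that the hypotheses are needed, for every algorithm and not only for $s_3$. An \emph{algorithm} is now any rule, possibly randomized, that maps the firm's data to hiring decisions. It may depend on $n$ and $\beta$. In the lower bounds $t$ is an arbitrary constant, which the algorithm may also know. Put
\[
\eta:=\tfrac1{16}\,t(1-t)\beta(1-\beta).
\]

\begin{theorem}\label{sharp}
Fix $t,\beta\in(0,1)$. In each of the following cases there is a fixed pair of economies, with one r\'esum\'e, constant threshold $t$ and $V>0$, that has this property. For infinitely many $n$, the two economies have equilibria such that every algorithm has regret at least $\eta^4/12$ in one of them.
\begin{enumerate}
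\item[(a)] The firm knows the law of $(T,AQ)$. Both \eqref{pair} and \eqref{pop} hold for every $\alpha<2$.
\item[(b)] The firm knows only the law of $(A,AQ)$, that is, only $s_1$ and $s_2$. Both \eqref{pair} and \eqref{pop} hold for every $\alpha<\infty$.
\item[(c)] The firm knows the law of $(T,AQ)$ and likelihood ratios are bounded, but each decision-maker sees the number of earlier rejections and conditions on it. In this case the equilibria are unique and the conclusion holds for every $n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Theorem \ref{main} and part (a) identify two as the exact order of the moment condition. Parts (b) and (c) say that the guarantee requires rejections to be counted for the algorithm and withheld from the interviewers. Part (c) is an informational cascade in the sense of \citet{bhw}.

The weights of $s_3$ grow quickly; for example, $\omega_n=4^n/(n+1)^2$. It is therefore important to ask what can be done with a sample. We consider a single r\'esum\'e with $N\ge3$ independent records. The case $N=\infty$ means that their law is known.

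\begin{defn}[Minimax Regret]
Fix $\alpha\in(1,\infty]$, $K\ge1$ and $V_0\in(0,1)$. Consider the economies with one r\'esum\'e in which $V\ge V_0$ and $M_\alpha(\bar g\mid g_Z)\le K$ almost surely on $\{Q=1\}$. Let $R(n,N)$ be the infimum, over algorithms, of the supremum of expected regret over these economies and their equilibria.
\end{defn}

Let $\alpha':=\alpha/(\alpha-1)$, with $\alpha'=1$ and $1/(\alpha-1)=0$ when $\alpha=\infty$. Define
\[
\Lambda:=\frac{\min\{n,\log N\}}{n^{1/(\alpha-1)}},\qquad c:=\sqrt{(V_0/K)^{\alpha'}/20}.
\]

\begin{theorem}\label{rate}
For all $n\ge1$ and $3\le N\le\infty$,
\[
R(n,N)\le3e^{-c\sqrt\Lambda}.
\]
Fix $t\in(0,1)$. If $K\ge33\eta^{-3}$, $V_0\le\eta^2$ and $n\ge\eta^{-5}$, then
\[
R(n,N)\ge\frac{\eta^4}{8}\,e^{-5\sqrt\Lambda},
\]
even if the economies are restricted to those with constant threshold $t$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

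The upper bound is achieved by a variant of $s_3$ with smaller weights. These depend on $(n,N,\alpha,K,V_0)$ but not on $\tau$. We have not tried to optimize the constants.

\begin{corollary}\label{iff}
Let $K\ge33\eta^{-3}$ and $V_0\le\eta^2$. As $n\to\infty$, we have $R(n,N_n)\to0$ if and only if $\alpha>2$ and $(\log N_n)/n^{1/(\alpha-1)}\to\infty$.
\end{corollary}
\begin{proof}
By Theorem \ref{rate}, $R\to0$ exactly when $\Lambda\to\infty$.
\end{proof}

With $\alpha=\infty$, any growing sample suffices. At $\alpha=2$, the convergence in Theorem \ref{main} holds in each economy but cannot be uniform. For $2<\alpha<\infty$ and a given finite $N$, the quantity $\Lambda$ peaks at $n=\log N$ and then falls to zero. In this range moderate competition gives the best guarantee, and very intense competition destroys it.

\section{A Numerical Example}\label{sec:example}

Take one r\'esum\'e with $Z=Q$ and $\phi=1/2$. An interview is passed with probability $4/5$ by the qualified and $2/5$ by the unqualified. Let $t\in(1/2,2/3)$, and write $o:=t/(1-t)\in(1,2)$.

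Suppose that decision-makers reject after a failure and randomize after a pass. An application then succeeds with some probability $x\le2/5$ for the unqualified and $2x$ for the qualified. This is an equilibrium if they are indifferent after a pass, that is, if
\[
\frac{1-(1-2x)^n}{1-(1-x)^n}=o.
\]
The ratio tends to $2$ as $x\to0$, and at $x=2/5$ it tends to $1$ as $n\to\infty$. So a solution $x_n$ exists for large $n$. If $nx_n\to y\in[0,\infty]$ along a subsequence, the ratio tends to $1+e^{-y}$. Hence $e^{-nx_n}\to o-1$.

In the limit, a share $(o-1)^2$ of qualified applicants is never hired. Moreover,
\[
s_1=t,\qquad s_2\to\tfrac12(2-o)(1+o),\qquad s_3=\tfrac12-\tfrac12F_n(2x_n)=\tfrac12-O(1/n).
\]
Thus $s_1$ still rises with prejudice and $s_2$ still falls with it, while the limit of $s_3$ is unaffected. Table \ref{tab} evaluates the equilibrium at $t=3/5$; for $n=1$ every pass is accepted. The convergence of $s_3$ is not monotone, because $F_n$ oscillates.

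\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$n$ & 1 & 2 & 3 & 10 & $\infty$\\\hline
$s_1$ & 0.667 & 0.600 & 0.600 & 0.600 & 0.600\\
$s_2$ & 0.600 & 0.800 & 0.738 & 0.656 & 0.625\\
$s_1s_2$ & 0.400 & 0.480 & 0.443 & 0.394 & 0.375\\
$s_3$ & 0.400 & 0.498 & 0.500 & 0.476 & 0.500
\end{tabular}
\caption{Equilibrium scores when $\phi=1/2$ and $t=3/5$}\label{tab}
\end{table}

\section{Closing Remarks}\label{sec:close}

Competition need not remove prejudice from hiring decisions, or from the two usual algorithms. It does allow a firm to remove prejudice from the records, when interview likelihood ratios have finite variance and a lone employer would sometimes hire. The firm needs one additional variable, the number of tries before each hire. It does not need to know how prejudiced anyone was.

Our results rely on interviews that are i.i.d.\ given the type, on a common limit $n$ on the number of tries, and on a qualification that is the same at every employer. Applicants who learn from interviews, or who give up at rates that depend on their hidden type, are outside the model. We have also placed competition in the first stage only. The game proposed by \citet{jin}, in which second-stage firms choose algorithms to attract applicants, is not treated here.

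\section*{Appendix}

\subsection*{Appendix A: Proofs from Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{exist}]
The set $\{a\in L^\infty:0\le a\le1\}$ is convex. It is compact and metrizable in the weak-$*$ topology. If $a_k\to a$ in this topology, then $p_k(z)\to p(z)$ for every $z$. By bounded convergence,
\[
\|\Psi_{a_k}-\Psi_a\|_{L^1}\le\E\,|w_n(p_k(Z))-w_n(p(Z))|\to0.
\]
Hence $(a',a)\mapsto\int a'\Psi_a$ is jointly continuous, and it is linear in $a'$. The correspondence $a\mapsto\arg\max_{a'}\int a'\Psi_a$ therefore has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem it has a fixed point, which is an equilibrium.
\end{proof}

\begin{proof}[Proof of Lemma \ref{floor}]
Draw an interview $\Gamma_j$ and a decision $A_j\in\{0,1\}$ for all $n$ decision-makers, whether or not they are visited. Then $A=\max_jA_j$. Let $J$ be independent and uniform on $\{1,\dots,n\}$, and let $W:=\prod_{j<J}(1-A_j)$. Put $B:=\{\gamma:\kappa(\gamma)>t(\gamma)\}$ and
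\[
G:=(Q-t(\Gamma_J))\,\1\{\Gamma_J\in B\}.
\]
Then $G\le1$ and $\E[G]=V$. In equilibrium $(1-a)\Psi_a\le0$, so
\begin{equation}\label{dev}
\E[G(1-A_J)W]=\frac1n\int_B(1-a)\Psi_a\le0.
\end{equation}
If $A=0$, then $(1-A_J)W=1$. Thus $0\le1-(1-A_J)W\le A$, and
\[
V\le\E\big[G\,(1-(1-A_J)W)\big]\le\P(A=1).
\]
For constant $t$, the identity $p\,w_n(p)=1-(1-p)^n$ gives $\E[(Q-t)A]=\int a\Psi_a\ge0$.
\end{proof}

We now check the remark after Lemma \ref{floor}. Decision-makers who act as if alone accept on $B$, so $\P(A=1)\ge\P(\Gamma_1\in B)\ge V$. Under bidding, let $Q-t$ be the payoff from a hire at the base wage. Let $A_j$ indicate that $j$ makes an offer, and let $W$ indicate that an offer by $J$ at the base wage would be taken. The left side of \eqref{dev} is the gain from replacing rejections on $B$ by such offers, so it is at most zero. Again $(1-A_J)W=1$ when $A=0$, and the proof is unchanged.

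\subsection*{Appendix B: Proofs from Section \ref{sec:profits}}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a r\'esum\'e with $V>0$. Let $a_n$ be the equilibria, and let $p_n:=\int a_ng_Z$. Let $f:=g_{Z'}$ if \eqref{pair} holds with $\alpha=2$, and let $f:=\bar g$ otherwise. Put $p_n':=\int a_nf$, which is independent of $Z$. By Lemma \ref{floor}, together with Jensen's inequality when $f=\bar g$,
\[
\E[1-(1-p_n')^n]\ge\E[1-(1-p_n)^n]\ge V.
\]
Since $1-(1-p_n')^n\le\min\{1,np_n'\}$, it follows that
\begin{equation}\label{mass}
\P(np_n'\ge V/2)\ge V/2.
\end{equation}

On $\{Q=1\}$, let $L:=f/g_Z$ and $\varepsilon_n:=\|L\,\1\{L>\sqrt n\}\|_{L^2(g_Z)}$. Assumption \ref{fv} gives $\varepsilon_n\to0$ almost surely on this event. Split $p_n'=\int a_nLg_Z$ according to whether $L\le\sqrt n$. By the Cauchy--Schwarz inequality and $a_n^2\le a_n$,
\[
p_n'\le\sqrt n\,p_n+\varepsilon_n\sqrt{p_n}.
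\]
Fix $b>0$. If $Q=1$, $n^2p_n\le b$ and $np_n'\ge V/2$, then $V/2\le b/\sqrt n+\varepsilon_n\sqrt b$. By independence and \eqref{mass},
\[
\frac V2\,\P(Q=1,\ n^2p_n\le b)\le\P\left(Q=1,\ \frac b{\sqrt n}+\varepsilon_n\sqrt b\ge\frac V2\right)\to0.
\]
Proposition \ref{bounds} and \eqref{fejer} give
\[
0\le\phi-s_3\le\P(Q=1,\ n^2p_n\le b)+1/b.
\]
Letting $n\to\infty$ and then $b\to\infty$ shows that $s_3\to\phi$. Finally, since $s_3\le\phi$,
\[
u^\star-u(s_3)=\E\big[(\phi(\Theta)-\beta)\,\1\{s_3(\Theta)\le\beta<\phi(\Theta)\}\big].
\]
If $V>0$ wherever $\phi>\beta$, this tends to zero by bounded convergence.
\end{proof}

The lower bounds need two lemmas. The first is a form of the classical alternation property of Chebyshev nodes. Its bound on $\E[X]$ is what lets us insert these variables into a market without upsetting the equilibrium.

\begin{blemma}\label{cheb}
Let $d\ge1$ be an integer and let $0<\underline p\le\overline p/4$. There are random variables $X\in[\underline p,\overline p]$ and $\xi\in\{-1,1\}$ such that $\E[\xi XP(X)]=0$ for every polynomial $P$ of degree less than $d$, and
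\[
\E[\xi]\ge\exp\left(-4d\sqrt{\underline p/\overline p}\right),\qquad \E[X]\le\sqrt{\underline p\,\overline p}.
\]
\end{blemma}

\begin{proof}
For $j=0,\dots,2d-1$, let $\psi_j:=\pi j/d$ and
\[
y_j:=\tfrac12(\overline p+\underline p)-\tfrac12(\overline p-\underline p)\cos\psi_j.
\]
Choose $j$ with probability proportional to $1/y_j$, and set $X:=y_j$ and $\xi:=(-1)^j$. We use two facts: $(-1)^j=e^{\mathrm id\psi_j}$, and $\sum_je^{\mathrm ik\psi_j}=0$ unless $2d$ divides $k$. If $\deg P<d$, then $P(y_j)$ is a trigonometric polynomial of degree less than $d$ in $\psi_j$. So $\sum_j(-1)^jP(y_j)=0$, which is the first claim.

Let $\sigma:=\sqrt{\underline p/\overline p}\le1/2$, $\rho:=(1-\sigma)/(1+\sigma)$ and $\chi:=d\log(1/\rho)\le4d\sigma$. The Poisson kernel identity reads
\[
\frac{\sqrt{\underline p\,\overline p}}{y_j}=\frac{1-\rho^2}{1-2\rho\cos\psi_j+\rho^2}=\sum_{k\in\mathbb Z}\rho^{|k|}e^{\mathrm ik\psi_j}.
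\]
Its uniform average over $j$ keeps the terms with $k\in2d\mathbb Z$ and equals $\coth\chi$. Its uniform average against $(-1)^j$ keeps those with $k\in d+2d\mathbb Z$ and equals $1/\sinh\chi$. Hence $\E[\xi]=1/\cosh\chi\ge e^{-\chi}$ and $\E[X]=\sqrt{\underline p\,\overline p}\,\tanh\chi$.
\end{proof}

We now describe a family of pairs of economies $\mathcal E_+,\mathcal E_-$, which we call \emph{hurdle pairs}. There is one r\'esum\'e, and $t$ is constant. The interview takes values in $\{0,1,2,\dots\}$ and counts the hurdles cleared. For some $0<m\le\eta^4$, there are three kinds of applicant.
\begin{itemize}
\item The \emph{high} type has mass $\beta-m/2$, is qualified, and has $\P(\Gamma\ge j\mid Z)=h_j$.
\item The \emph{low} type has mass $1-\beta-m/2$, is unqualified, and has $\P(\Gamma\ge j\mid Z)=\ell_j$.
\item The \emph{swing} types have total mass $m$. Each has a sign $\xi$ and its own tail $\P(\Gamma\ge j\mid Z)=r_j$. In $\mathcal E_+$ exactly those with $\xi=1$ are qualified, and in $\mathcal E_-$ exactly those with $\xi=-1$.
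\end{itemize}
Write $\E_*$ for the average over swing types. We require $\ell_0=r_0=1$, $\ell_1=\eta^3$, $r_1=1/2$, and, for all $j\ge0$,
\begin{equation}\label{hurdle}
\ell_{j+1}\le\eta^3\ell_j,\qquad h_j=\eta^{-2j}\ell_j,\qquad r_{j+1}\le r_j/2,\qquad m\,\E_*[r_j]\le\eta\,\ell_j.
\end{equation}
The last condition is automatic for $j\le1$. Every tail at least halves at each step, so $g_z(j)$ lies between half of the tail at $j$ and the whole of it. The high and low types have masses at least $\beta/2$ and $(1-\beta)/2$.

\begin{blemma}\label{embed}
Every hurdle pair has the following properties.
\begin{enumerate}
\item[(i)] In $\mathcal E_\pm$ we have $\phi=\beta\pm\frac m2\E_*[\xi]$, $V\ge\eta^2$, and $\bar g(j)\le h_j$ for all $j$.
\item[(ii)] If $n\ell_k=\eta$ for some $k\ge2$, then accepting exactly when $\Gamma\ge k$ is an equilibrium of both economies.
\item[(iii)] In that equilibrium $T$ has the same law in both economies, and for $1\le i\le n$,
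\[
\P_+(T=i,Q=1)-\P_-(T=i,Q=1)=m\,\E_*[\xi\,r_k(1-r_k)^{i-1}].
\]
\end{enumerate}
\end{blemma}

\begin{proof}
We use repeatedly that $t(1-\beta)>16\eta$ and $(1-t)\beta>16\eta$.

(i) The qualified swing types have mass $m(1\pm\E_*[\xi])/2$, which gives $\phi$. A lone decision-maker can accept exactly when $\Gamma\ge1$. Since $h_1=\eta$, this yields
\[
V\ge(1-t)\tfrac\beta2h_1-2\ell_1\ge8\eta^2-2\eta^3\ge\eta^2.
\]
Also $\bar g(0)\le1=h_0$. For $j\ge1$ we have $\bar g(j)\le\beta h_j+2\ell_j\le(\beta+2\eta^2)h_j\le h_j$.

(ii) We have $nh_k=\eta^{1-2k}\ge1$ and $n\ell_k\le1/2$. Therefore
\[
\tfrac12\eta^{2k-1}\le\frac{w_n(h_k)}n\le\eta^{2k-1},\qquad \frac12\le\frac{w_n(\ell_k)}n\le1.
\]
In either economy, the swing types contribute at most $m\,\E_*[r_j]\le\eta\ell_j$ in absolute value to $\Psi_a(j)/n$. For $j<k$ we have $h_j\eta^{2k-1}\le\eta\ell_j$, so
\[
\frac{\Psi_a(j)}n\le2\eta\ell_j-t\cdot\frac{1-\beta}2\cdot\frac{\ell_j}2\cdot\frac12<0.
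\]
For $j\ge k$ with $\ell_j>0$ we have $h_j\eta^{2k-1}\ge\ell_j/\eta$, so
\[
\frac{\Psi_a(j)}n\ge(1-t)\cdot\frac\beta2\cdot\frac{h_j}2\cdot\frac{\eta^{2k-1}}2-2\ell_j\ge\left(\frac{(1-t)\beta}{8\eta}-2\right)\ell_j>0.
\]
An interview $j$ with $\ell_j=0$ never occurs.

(iii) The two economies share their types, interviews and strategy. They differ only in which swing types are qualified.
\end{proof}

We also use the usual two-point bound. Suppose that two economies with one r\'esum\'e have $\phi=\beta\pm\delta$, and that the firm's data have laws within total variation distance $\epsilon$. If an algorithm hires with probabilities $\pi_\pm$, its regrets are $\delta(1-\pi_+)$ and $\delta\pi_-$. Since $\pi_+-\pi_-\le\epsilon$,
\begin{equation}\label{twopoint}
\text{the larger regret is at least }\delta(1-\epsilon)/2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}]
For (a) and (b) we use hurdle pairs with $m:=\eta^4$ and
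\[
n_k:=\lceil\eta^{-5}\rceil^{\,k!},\qquad \ell_k:=\eta/n_k\qquad(k\ge2).
\]
The first condition in \eqref{hurdle} holds, and the last holds whenever $\E_*[r_k]\le1/n_k$ for $k\ge2$. At $n=n_k$ we take the equilibrium of Lemma \ref{embed}(ii). As $k\to\infty$, both $\ell_k$ and $h_k$ equal $n_k^{-1+o(1)}$. Also $n_2\cdots n_{k-1}=n_k^{o(1)}$, because $\sum_{j<k}j!=o(k!)$.

(a) Take independent pairs $(X_k,\xi_k)$, $k\ge2$, from Lemma \ref{cheb} with
\[
d=n_k,\qquad \overline p=1/4,\qquad \underline p=4^{-k-2}n_k^{-2}.
\]
Then $\E[X_k]\le1/n_k$ and $\E[\xi_k]\ge\exp(-2^{1-k})$. In particular $\P(\xi_k=-1)\le2^{-k}$, so almost surely only finitely many signs are negative. A swing type is a realization of the whole sequence, with
\[
\xi:=\prod_{k\ge2}\xi_k,\qquad r_k:=\tfrac12X_2\cdots X_k.
\]
All conditions in \eqref{hurdle} hold. By bounded convergence, $\E_*[\xi]=\prod_k\E[\xi_k]\ge e^{-1}$.

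Fix $k$ and $i\le n_k$, and condition on all pairs except the $k$th. Then $\xi r_k(1-r_k)^{i-1}$ has the form $\xi_kX_kP(X_k)$ with $\deg P<n_k$, so its mean is zero. By Lemma \ref{embed}(iii), the records have the same law in both economies at $n=n_k$. Now \eqref{twopoint} applies with $\delta\ge\eta^4/6$ and $\epsilon=0$.

It remains to check the moments. Every type produces every interview with positive probability. Since $r_k\ge\frac12\prod_{j=2}^k4^{-j-2}n_j^{-2}$, we have $g_z(k)\ge n_k^{-2-o(1)}$ uniformly over all types $z$. By Lemma \ref{embed}(i), $\bar g(k)\le n_k^{-1+o(1)}$. Therefore
\[
\bar g(k)^\alpha g_z(k)^{1-\alpha}\le n_k^{\alpha-2+o(1)},
\]
which is summable in $k$ for $1<\alpha<2$. This proves \eqref{pop}. By Markov's inequality, $\P(g_{Z'}(k)>k^2\bar g(k))\le k^{-2}$. By the Borel--Cantelli lemma, almost surely $g_{Z'}(k)\le k^2\bar g(k)\le n_k^{-1+o(1)}$ for all large $k$. The same estimate then proves \eqref{pair}.

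(b) Use two swing types. With probability $2/3$, let $\xi=1$ and $r_k=1-(3/4)^{1/n_k}$ for $k\ge2$. With probability $1/3$, let $\xi=-1$ and $r_k=1-(1/2)^{1/n_k}$ for $k\ge2$. In both cases $1/(4n_k)\le r_k\le1/n_k$, so \eqref{hurdle} holds. At $n=n_k$, summing Lemma \ref{embed}(iii) over $i$ gives
\[
\P_+(AQ=1)-\P_-(AQ=1)=m\left(\tfrac23\cdot\tfrac14-\tfrac13\cdot\tfrac12\right)=0.
\]
So $(A,AQ)$ has the same law in both economies. Since $\E_*[\xi]=1/3$, the bound \eqref{twopoint} applies with $\delta=\eta^4/6$ and $\epsilon=0$. All four types have $g_z(k)=n_k^{-1+o(1)}$. For each finite $\alpha$, the $k$th term of the series defining $M_\alpha^\alpha$ is thus $n_k^{-1+o(1)}$, in both \eqref{pair} and \eqref{pop}. These series converge.

(c) Let $Z=Q$, let $\Gamma\in\{0,1\}$, and let $\phi=\beta\pm\eta^2$. In both economies set
\[
\P(Q=1,\Gamma=1)=\beta-2\eta^2,\qquad \P(Q=0,\Gamma=1)=\eta.
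\]
Then $0<\P(Q=1,\Gamma=0)\le3\eta^2$ and $\P(Q=0,\Gamma=0)\ge(1-\beta)/2$. So likelihood ratios are bounded. The first decision-maker strictly prefers to accept after $\Gamma=1$, since $(1-t)\beta/2>\eta$. In particular $V>0$. He strictly prefers to reject after $\Gamma=0$, since $3\eta^2<t(1-\beta)/2$.

Suppose that decision-makers $2,\dots,j-1$ reject everyone. The $j$th is then reached by a qualified mass of at most $3\eta^2$ and an unqualified mass of at least $(1-\beta)/2$. An unqualified applicant produces each interview with probability at least $\eta$. Accepting after either interview therefore yields at most $3\eta^2-t(1-\beta)\eta/2<0$. By induction, only the first decision-maker ever hires. The records have the same law in both economies for every $n$, and \eqref{twopoint} applies with $\delta=\eta^2$ and $\epsilon=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
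Let $D:=\min\{n,\log N\}\ge1$, so that $\Lambda=Dn^{1-\alpha'}\le D$.

\emph{Upper bound.} If $D<10$, then $3e^{-c\sqrt\Lambda}>1$ and there is nothing to prove. Let $D\ge10$. By Lemma \ref{floor} and H\"older's inequality, almost every qualified type satisfies
\[
\frac{V_0}n\le\frac{\P(A=1)}n\le\int a\bar g\le K\,p(z)^{1/\alpha'}.
\]
Thus $p(z)\ge p_0:=(V_0/(Kn))^{\alpha'}$, and $p_0\le1/n$. Set
\[
d:=\lfloor D/10\rfloor\ge D/20,\qquad k:=\lfloor n/d\rfloor\ge n/(2d),\qquad \delta:=kp_0/2\le1/2.
\]
For those types, $(1-p(z))^k\le e^{-kp_0}\le1-\delta$. Define a polynomial $S$ and a label $Y$ by
\[
S(y)=\sum_{i=0}^db_iy^i:=\frac{C_d\big(2y/(1-\delta)-1\big)}{C_d\big((1+\delta)/(1-\delta)\big)},\qquad
Y:=Q\sum_{i=0}^db_i\1\{T\le ik\}.
\]
The label is observed, because $dk\le n$. The algorithm hires if its sample mean $\bar Y$ exceeds $\beta$, where $\bar Y=\E[Y]$ if $N=\infty$. Its expected regret is at most $\E|\bar Y-\phi|$.

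Since $S(1)=1$, we have $\phi-\E[Y]=\E[Q\,S((1-p(Z))^k)]$. On $[0,1-\delta]$ the numerator of $S$ is at most one in absolute value. The denominator is at least
\[
\frac12\left(\frac{1+\sqrt\delta}{1-\sqrt\delta}\right)^d\ge\frac12e^{2d\sqrt\delta},\qquad\text{and}\qquad 2d\sqrt\delta\ge\sqrt{dnp_0}\ge c\sqrt\Lambda.
\]
So the bias is at most $2e^{-c\sqrt\Lambda}$ in absolute value.

All roots of $S$ are positive, so its coefficients alternate in sign. Hence
\[
|Y|\le\sum_i|b_i|=|S(-1)|\le C_d(5)\le10^d.
\]
The standard deviation of $\bar Y$ is at most $10^dN^{-1/2}\le e^{-D/4}$. This is at most $e^{-c\sqrt\Lambda}$, because $c<1/4$ and $\sqrt\Lambda\le D$. Adding the two errors proves the upper bound.

\emph{Lower bound.} Let $d:=\min\{n,\lceil\log N\rceil\}\le2D$ and $\lambda:=\sqrt{d\,n^{1-\alpha'}}\le\sqrt{2\Lambda}$. Apply Lemma \ref{cheb} with this $d$, with $\underline p=n^{-\alpha'}/32$, and with $\overline p=d/(8n)$. We obtain $X\le1/8$ and $\xi$ such that
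\[
\E[\xi]\ge e^{-2\lambda},\qquad \E[X]\le\frac\lambda{16n}.
\]
Form the hurdle pair whose swing types are the realizations of $(X,\xi)$, with
\[
m:=\eta^4e^{-\lambda},\qquad \ell_2:=\eta/n,\qquad r_2:=X,\qquad \ell_j=r_j=0\ \text{ for }j\ge3.
\]
Since $n\ge\eta^{-5}$ and $m\E[X]\le\eta^4/n$, the conditions \eqref{hurdle} hold. By Lemma \ref{embed}, $V\ge\eta^2\ge V_0$, and accepting exactly when $\Gamma\ge2$ is an equilibrium of both economies.

For a high or swing type $z$, we have $\bar g/g_z\le2$ on $\{0,1\}$. Also $\bar g(2)\le h_2=\eta^{-3}/n$ and $g_z(2)\ge\underline p$. By the triangle inequality,
\[
M_\alpha(\bar g\mid g_z)\le2+\bar g(2)\,g_z(2)^{-1/\alpha'}\le2+32\eta^{-3}\le K.
\]
So both economies belong to the class.

By Lemma \ref{embed}(iii), the total variation distance between the laws of one record is
\[
m\sum_{i=1}^n\big|\E[\xi X(1-X)^{i-1}]\big|.
\]
If $d=n$, this is zero. Otherwise $d\ge\log N$. Subtract from $(1-X)^{i-1}$ its Taylor polynomial of degree $d-1$ at zero, which does not change the expectation. The remainder is at most
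\[
\binom nd\,\overline p^{\,d}\le\left(\frac{en\overline p}d\right)^d=\left(\frac e8\right)^d\le e^{-d}\le\frac1N
\]
in absolute value. The distance for one record is then at most $nm\E[X]/N\le\eta^4/N$. In either case the distance for all $N$ records is at most $1/2$. Applying \eqref{twopoint} with $\delta=\frac m2\E[\xi]\ge\frac12\eta^4e^{-3\lambda}$ gives
\[
R(n,N)\ge\frac{\eta^4}8e^{-3\lambda}\ge\frac{\eta^4}8e^{-5\sqrt\Lambda}.\qedhere
\]
\end{proof}

\end{document}
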